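# Sharp Limits for the Distributed Outer Approximation of the Intersection of Ellipsoids with One Ellipsoid per Node

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines the worst-case performance of the distributed Löwner–John recursion of Sebastián et al., and how much can be gained by redesigning its fusion weights. We consider the log-determinant criterion, bounded dimension and input eigenvalues, a network of diameter $D$, and a recursion tuned to a relative input variation $\varepsilon$ per step. After $k$ steps, the worst-case objective gap has exact order $\min\{1,D^2/k+D\sqrt\varepsilon\}$, and the worst-case matrix error has the order of its square root. The finite-time convergence claimed for constant inputs fails, for this rule and for every deterministic, anonymous and coordinate-free choice of weights. Such choices cannot lower the worst-case steady-state gap below order $\min\{1,D^2\varepsilon\}^{2/3}$, and arbitrary weights cannot lower it below order $\min\{1,D\varepsilon\}^{2/3}$. Centrally chosen weights attain both orders, respecting the symmetries of the instance in the first case.

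**Index Terms—** Consensus, covariance intersection, distributed optimization, ellipsoidal methods, lower bounds.

## I. Introduction

In sensor fusion and cooperative control, a network often needs a single ellipsoid that covers the intersection of the ellipsoids measured by its nodes. Sebastián, Aldana-López, Aragüés, Montijano and Sagüés [1] proposed an economical way to track it. Each node stores and broadcasts one ellipsoid. At each step it inflates the received ellipsoids, to account for possible changes in the inputs, and fuses them with its own measurement using the locally optimal weights. Every estimate is a valid outer approximation at all times.

According to [1, Theorem 1], this algorithm reaches the centralized optimum in finite time for constant inputs, and tracks it to any prescribed accuracy when the inputs vary slowly enough. No rates are given. A designer therefore does not know how fast to sample, how the network size matters, or whether other weights would perform better.

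We answer these questions for the log-determinant criterion, with bounded dimension and input eigenvalues (Sec. III). The table gives the exact orders of the worst-case steady-state objective gap for $0<D^2\varepsilon\le1$ (Sec. IV).

| Choice of weights | Gap |
|---|---|
| Locally optimal, as in [1] | $(D^2\varepsilon)^{1/2}$ |
| Best weights that respect the symmetries of the instance | $(D^2\varepsilon)^{2/3}$ |
| Best arbitrary weights | $(D\varepsilon)^{2/3}$ |

In the last two rows, the weights may depend on global information. For the algorithm of [1] we also determine the transient and the matrix error (Sec. V). A worst-case guarantee of small matrix error $\delta$ requires order $D^2/\delta^2$ steps and a variation of order at most $\delta^4/D^2$, and these orders suffice. We then study other weights (Sec. VI) and give a six-node counterexample to finite-time convergence in closed form (Sec. VII).

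## II. Related Work

The centralized problem is a standard relaxation of the minimum covering ellipsoid [2], known in estimation as covariance intersection [3]. Iterating it among neighbors leads to consensus [4]. A continuous-time distributed method for the static global problem appears in [5], and the discrete-time dynamic problem was introduced in [1]. In the scalar case it becomes dynamic max consensus, where errors linear in the diameter are achievable [6]. Constraints consensus solves abstract programs in finite time by exchanging whole bases of constraints [7]. We are not aware of published rates or lower bounds for the recursion of [1].

From the optimization side, that recursion is a networked relative of the Frank–Wolfe and Gilbert methods [8], [9], whose $1/k$ rate is essentially tight [10]. The closest network results concern information aggregation, where agents along a path regress on a local feature and on their predecessor's prediction [11]–[13]. Our upper bound adapts the telescoping and Cauchy–Schwarz argument used there. The rate in [13] is quadratic in the length of a window that covers all features, which parallels our $D^2/k$. That model uses linear spans on acyclic graphs, and no fixed instance attains the rate at all depths [13, Theorem 4]. Here the combinations are convex, communication is bidirectional, old information is discounted, and one instance attains the order of the objective gap at all times.

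Quadratic lower bounds are known for smooth averaging rules with a scalar state [14], as are obstructions to finite-time averaging [15]. Our bounds require no smoothness of the rule. Those for anonymous rules combine the classical symmetry argument [16] with the slowest Fourier mode of a cycle. The matching constructions use gathering and broadcasting as in finite-time consensus [17], the canonical path method [18], and edge weights given by path usage, an idea also found in [19].

## III. Problem Statement

**Notation:** $\|\cdot\|$ is the Frobenius norm, $\preceq$ is the positive semidefinite order, and $\mathrm{co}$ is the convex hull. For a finite set $\mathcal Y$ of positive semidefinite matrices, let
$$\mathcal D(\mathcal Y)=\{Q:0\preceq Q\preceq Y\text{ for some }Y\in\mathrm{co}\,\mathcal Y\}.$$

Let $\mathcal G$ be a finite connected undirected graph of diameter $D\ge1$. The neighborhood $\mathcal N_i$ includes $i$. At time $k$, node $i$ measures the ellipsoid $\{y\in\mathbb R^n:y^\top A_i[k]y\le1\}$. In the notation of [1], $A_i[k]=\mathbf P_i[k]^{-1}$.

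**Assumption 1.** For some $0<a\le b$ and $\theta=1+\varepsilon$ with $\varepsilon\in[0,1]$,
$$aI\preceq A_i[k]\preceq bI,\qquad \theta^{-1}A_i[k]\preceq A_i[k+1]\preceq\theta A_i[k].$$

An *instance* is a graph with inputs that satisfy Assumption 1. It is *elementary* if its inputs are constant, $n\le3$, $a=1/4$ and $b=2$. We write $C$ for positive constants that depend only on $n,a,b$, and $c$ for positive absolute constants.

The objective is $f(Q)=-\log\det Q$. The target $Q^*[k]$ minimizes $f$ over $\mathcal C^*[k]=\mathcal D(\{A_j[k]\}_j)$, with value $f^*[k]$. A trajectory is *admissible* if $Q_i[0]=A_i[0]$ and, for $k\ge1$,
$$Q_i[k]\in\mathcal C_i[k]=\mathcal D\big(\{A_i[k]\}\cup\{\theta^{-1}Q_j[k-1]:j\in\mathcal N_i\}\big).\tag{1}$$
These are the local feasible sets of [1]. Its Algorithm 1 generates the *greedy* trajectory, in which $Q_i[k]$ minimizes $f$ over $\mathcal C_i[k]$. We measure performance by
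$$g[k]=\max_i f(Q_i[k])-f^*[k],\qquad e[k]=\max_i\|Q_i[k]-Q^*[k]\|,\qquad \bar g=\limsup_{k\to\infty}g[k].$$

A *symmetry* of an instance is a graph automorphism $\rho$ together with an orthogonal matrix $U$ such that $A_{\rho(i)}[k]=UA_i[k]U^\top$ for all $i,k$. A trajectory is *symmetric* if $Q_{\rho(i)}[k]=UQ_i[k]U^\top$ for every symmetry.

A deterministic protocol produces symmetric trajectories whenever it is *anonymous* (all nodes run the same rule on an unordered collection of messages) and *coordinate-free* (the rule commutes with orthogonal changes of coordinates). The greedy rule has both properties.

## IV. Limits of Distributed Outer Ellipsoid Computation

Define
$$\Psi(k)=\min\{1,\ D^2/k+D\sqrt\varepsilon\},\qquad \Psi(\infty)=\min\{1,D\sqrt\varepsilon\}.$$

**Theorem 1.** *The greedy trajectory has the following properties.*

1. *(Upper bound) On every instance, $g[k]\le C\Psi(k)$ and $e[k]\le C\sqrt{\Psi(k)}$ for all $k\ge1$.*
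2. *(Sharpness) For every $D\ge5$, $\varepsilon\in[0,1]$ and $K\in\{1,2,\dots\}\cup\{\infty\}$, there is an elementary instance of diameter $D$ such that, for all integers $1\le k\le K$,*
$$g[k]\ge c\Psi(k),\qquad e[k]\ge c\sqrt{\Psi(K)}.$$

Our examples are built from rotated copies of one ellipse. Given an angle $\varphi$, let
$$S_i=\begin{pmatrix}\cos i\varphi&\sin i\varphi\\ \sin i\varphi&-\cos i\varphi\end{pmatrix},\qquad \chi=\cos\varphi,\qquad\kappa=1-\chi.\tag{2}$$
The *ring instance* is the cycle on $2D$ nodes with $\varphi=\pi/D$ and $A_i=I+S_i/2$. For it, $\kappa\le5/D^2$.

**Theorem 2.** *On the ring instance with $D\ge3$, we have $Q^*=I$, and every symmetric admissible trajectory satisfies*
$$\lambda_{\min}(Q_i[k])\le1-\frac12\max\Big\{\chi^k,\ \frac{\varepsilon}{\varepsilon+\kappa}\Big\}\tag{3}$$
*for all $i,k$. This remains true if (1) is enlarged to include all past estimates $\theta^{t-k}Q_j[t]$ with $t<k$ and $j\in\mathcal N_i$.*

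Thus a symmetric trajectory never reaches the optimum of the ring, even for $\varepsilon=0$. Reaching a small error $\delta$ takes $\Omega(D^2\log(1/\delta))$ steps.

**Theorem 3.** *Let $D\ge3$ and $\varepsilon\in(0,1]$.*

1. *(Arbitrary weights) On some elementary instance of diameter $D$, every admissible trajectory has $\bar g\ge c\min\{1,D\varepsilon\}^{2/3}$. Every instance of diameter $D$ has an admissible trajectory with $\bar g\le C\min\{1,D\varepsilon\}^{2/3}$.*
2. *(Symmetric weights) Both statements hold for symmetric admissible trajectories, with $D^2\varepsilon$ in place of $D\varepsilon$.*

The exponent $2/3$ comes from a trade-off. Fresh measurements must receive enough weight to offset the discount in (1). However, a weight $s$ on one measurement displaces the estimate by order $s$, at a cost of order $s^2$. If balancing the measurements across the network takes $T$ steps, the total cost has order $T\varepsilon/s+s^2$.

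**Remark 1.** These limits come from (1). Nodes that forward all measurements can output $\theta^{-D}Q^*[k-D]$, whose gap is at most $2nD\varepsilon$.

**Remark 2.** Constant inputs satisfy Assumption 1 for every $\varepsilon$. The steady-state lower bounds therefore measure the cost of the safety margin $\theta$, which is paid even when the anticipated variation does not occur.

## V. Convergence Analysis

We first collect some properties of $f$ (Sec. V-A). We then prove item 1 of Theorem 1 (Sec. V-B), Theorem 2 (Sec. V-C), and item 2 of Theorem 1 (Sec. V-D).

### A. Auxiliary results

**Lemma 1.** *The following statements hold.*

1. *For $0\prec X,Y\preceq bI$,*
$$f(Y)-f(X)-n+\mathrm{tr}(X^{-1}Y)\ge\|Y-X\|^2/(2b^2).\tag{4}$$
*If also $X,Y\succeq a'I\succ0$, the left side is at most $\|Y-X\|^2/(2a'^2)$.*
2. *For a finite set $\mathcal Y$ of positive definite matrices, $f$ has a unique minimizer over $\mathcal D(\mathcal Y)$, which lies in $\mathrm{co}\,\mathcal Y$. A matrix $X\in\mathrm{co}\,\mathcal Y$ is that minimizer if and only if*
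$$\mathrm{tr}(X^{-1}Y)\le n\quad\text{for all }Y\in\mathcal Y.\tag{5}$$
3. *We have $|f^*[k+1]-f^*[k]|\le n\varepsilon$. Every admissible trajectory satisfies $Q_i[k]\in\mathcal C^*[k]$. Every $Q\in\mathcal C^*[k]$ satisfies*
$$\|Q-Q^*[k]\|^2\le2b^2(f(Q)-f^*[k]).\tag{6}$$

*Proof.* The gradient of $f$ at $X$ is $-X^{-1}$, and its second derivative along $H$ is $\mathrm{tr}(X^{-1}HX^{-1}H)$. Taylor's formula gives item 1. Item 2 follows because $f$ is strictly convex and strictly decreasing, and (5) is the first-order optimality condition.

Assumption 1 gives $\theta^{-1}\mathcal C^*[k]\subseteq\mathcal C^*[k+1]\subseteq\theta\,\mathcal C^*[k]$. Since $f(Q/\theta)=f(Q)+n\log\theta$, the bound on $f^*$ follows. Feasibility follows by induction, as in [1]. Finally, (4) and (5) at $X=Q^*[k]$ give (6). ∎

### B. Upper bound for the greedy rule

By (5), $Q_i[k]\succeq A_i[k]/n$, so all greedy estimates lie between $(a/n)I$ and $bI$. In particular $g[k]\le C$, and it suffices to prove the bound when $\varepsilon\le1/4$ and $k\ge2D$.

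Let $g_i[k]=f(Q_i[k])-f^*[k]$ and $h[k]=\min_i g_i[k]$. For $j\in\mathcal N_i$, Lemma 1 gives
$$g_i[k]+\frac{\|Q_i[k]-\theta^{-1}Q_j[k-1]\|^2}{2b^2}\le g_j[k-1]+2n\varepsilon.\tag{7}$$

Fix any $k\ge0$ and a node $i_0$ that attains $h[k]$, and put $X_0=Q_{i_0}[k]$. By (4) with $Y=Q^*[k]$, some node $j$ satisfies
$$h[k]\le\mathrm{tr}(X_0^{-1}A_j[k])-n.$$
Take a walk $i_0,\dots,i_D=j$, with pauses if necessary, and set
$$X_t=Q_{i_t}[k+t],\qquad V=\sum_{t=1}^D\|X_t-\theta^{-1}X_{t-1}\|^2.$$
Cauchy–Schwarz gives $\|X_D-X_0\|\le\sqrt{DV}+CD\varepsilon$. Also, $\|A_j[k+D]-A_j[k]\|\le CD\varepsilon$, and $\mathrm{tr}(X_D^{-1}A_j[k+D])\le n$ by (5). Since inversion is Lipschitz on matrices bounded below by $(a/n)I$,
$$h[k]\le C(\sqrt{DV}+D\varepsilon).$$
Hence $V\ge h[k]^2/(CD)-D\varepsilon^2$. Summing (7) along the walk yields, for some $C_1=C_1(n,a,b)$,
$$h[k+D]\le h[k]-\frac{h[k]^2}{C_1D}+C_1D\varepsilon.\tag{8}$$

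Put $u_q=h[qD]$, $\beta=1/(C_1D)$ and $u_*=C_1D\sqrt\varepsilon$. Then (8) reads
$$u_{q+1}-u_*\le(u_q-u_*)\big(1-\beta(u_q+u_*)\big).$$
Since $2\beta u_*\le1$, the inequality $u_q\le u_*$ persists once it holds. Until then, $1/(u_q-u_*)$ increases by at least $\beta$ per step. Therefore $u_q\le u_*+C_1D/q$ for $q\ge1$.

For $k\ge2D$, take $q=\lfloor k/D\rfloor-1\ge k/(3D)$. The best node at time $qD$ is joined to every node by a walk of length $k-qD\in[D,2D)$. By (7),
$$g[k]\le u_q+4nD\varepsilon\le C(D^2/k+D\sqrt\varepsilon).$$
Together with (6), this proves item 1 of Theorem 1. ∎

### C. Symmetric rules on the ring

The inputs have trace $2$ and average $I$, so $Q^*=I$ by (5). Conjugation by the rotation of angle $\varphi/2$ maps $S_j$ to $S_{j+1}$. Conjugation by the reflection $S_i$ maps $S_j$ to $S_{2i-j}$. Hence a symmetric trajectory has the form
$$Q_i[k]=m_kI+d_kS_i.\tag{9}$$
Here $m_k\le1$, because fusion cannot raise the trace above $2$.

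Let $y$ be a unit vector with $S_iy=-y$, and put $v_k=y^\top Q_i[k]y=m_k-d_k$. Then $y^\top A_iy=1/2$ and
$$y^\top Q_{i\pm1}[t]y=m_t-\chi d_t\le\chi v_t+\kappa.$$
Let $\omega=\varepsilon/(\varepsilon+\kappa)$ and $w_k=\frac12\max\{\chi^k,\omega\}$, a nonincreasing sequence. We have $v_0=1-w_0$. If $v_t\le1-w_t$ for all $t<k$, then, even when all past estimates are available,
$$1-v_k\ge\min\Big\{\frac12,\ \frac{\varepsilon+\chi w_{k-1}}{\theta}\Big\}.$$
The last fraction is at least $\chi w_{k-1}\ge\chi^k/2$. It is also at least $\omega/2$, since $\varepsilon+\chi\omega=\theta\omega$. Thus $v_k\le1-w_k$, which proves Theorem 2. ∎

### D. Lower bound for the greedy rule

Take $\varphi=\pi/(D-2)$ in (2). Since $D\ge5$, we have $\kappa\le\min\{1/2,14/D^2\}$.

If $\varepsilon>\kappa/2500$, use the ring instance of diameter $D$, whose parameter $1-\cos(\pi/D)$ is smaller than $\kappa$. Theorem 2 gives $e[k]\ge1/5002$ for all $k$, and (6) gives $g[k]\ge c$. This settles that case. From now on, assume $\varepsilon\le\kappa/2500$.

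We use a cycle of $2(D-2)$ nodes with two leaves attached to each of them, so the diameter is $D$. One leaf starts the cycle on a slowly converging trajectory. The other determines the optimum, but the greedy rule never transfers its input to the cycle before time $K$.

Let $n=3$ and pad each $S_i$ with a zero row and column. At cycle node $i$, the pair $(m,d)$ stands for $mI+dS_i$. The input of this node is $A=(1,1/2)$. For pairs with $0<m<1$ and $0<d<m/2$, define
$$r=\frac dm,\qquad \sigma=\sigma(r)=\frac{2r}{3-r^2},\qquad \tau=\frac{1-m}{1/2-d}.$$

We first define a candidate trajectory. Start from $X_1=(99/100,\,99/800)$, for which $r_1=1/8$, $\sigma_1=16/191$ and $\tau_1=8/301<\sigma_1$. Given $X_k=(m_k,d_k)$, let
$$Y_k=\theta^{-1}(m_k,\chi d_k).$$
Let $X_{k+1}$ be the first point of the segment from $Y_k$ to $A$ at which $\sigma\ge\tau$. Along this segment, $\tau$ is constant and $r$ increases to $1/2$. Therefore
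$$\tau_{k+1}=\frac{1-m_k+\varepsilon}{1/2-d_k+\kappa d_k+\varepsilon/2},\qquad \sigma_{k+1}=\max\{\sigma(\chi r_k),\tau_{k+1}\}.\tag{10}$$

**Lemma 2.** *The sequence $X_k$ is well defined, $r_k\le1/8$, and $\tau_k$ is nonincreasing. There is a finite $k_0$ such that $X_k=Y_{k-1}$ for $1<k<k_0$, and $\sigma_k=\tau_k$ for $k\ge k_0$. Moreover,*
$$\tau_k\ge\max\Big\{\frac1{50+4\kappa k},\ \frac12\sqrt{\frac\varepsilon\kappa}\Big\}\ge\frac{\Psi(k)}{114}.\tag{11}$$

*Proof.* If $r\le1/8$ and $\tau\le\sigma$, then $m\ge1-\sigma/2>0.95$ and $1.49\sigma\le r\le1.5\sigma$. Hence
$$\sigma\le d\le3\sigma/2,\qquad 1/2-d\ge3/8.\tag{12}$$
By (10), $\tau_{k+1}-\tau_k$ has the sign of
$$\varepsilon(1-\tau_k/2)-\kappa\tau_kd_k.\tag{13}$$
Whenever $\tau_{k+1}\le\tau_k$, the point $X_{k+1}$ exists and has $r_{k+1}\le r_k$. It is therefore enough to establish this monotonicity inductively to keep (12) valid.

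Let $k_0$ be the first index with $\sigma_k=\tau_k$. Before it, $X_k=Y_{k-1}$ and $m_k\le99/100$. Thus $\tau_k\ge1/50$ for $k\le k_0$. For these indices, (12) gives $\kappa\tau_kd_k\ge\kappa/2500\ge\varepsilon$, so $\tau_{k+1}\le\tau_k$. The index $k_0$ is finite, since otherwise $r_k=\chi^{k-1}/8\to0$ while $\sigma_k\ge1/50$.

Now suppose that $\sigma_k=\tau_k$. The fraction in (10) is smaller than $2$, so removing $\varepsilon$ from it cannot increase it. By (12),
$$\tau_{k+1}\ge\frac{\tau_k}{1+\kappa d_k/(1/2-d_k)}\ge\frac{\tau_k}{1+4\kappa\tau_k}\ge\chi\tau_k\ge\sigma(\chi r_k).\tag{14}$$
Thus the sequence stays on the curve $\sigma=\tau$. On this curve,
$$1-m=\frac{r(1-2r)}{3(1-r^2)},\qquad d=\frac{r(3-r-r^2)}{3(1-r^2)},$$
and both expressions increase on $(0,1/8]$. Consequently $\tau_{k+1}=G(\tau_k)$, where $G=(\theta-m)/(\theta/2-\chi d)$ is an increasing function of $\tau$. The inequality $\tau_{k_0+1}\le\tau_{k_0}$ therefore propagates to all later steps.

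By (14), $1/\tau_{k+1}\le1/\tau_k+4\kappa$ for $k\ge k_0$. This gives the first term in (11). For $\varepsilon>0$, put $\tau_-=\frac12\sqrt{\varepsilon/\kappa}\le1/100$. At the corresponding point of the curve, $\kappa\tau_-d\le3\varepsilon/8$, so $G(\tau_-)\ge\tau_-$ by (13). Monotonicity of $G$ gives $\tau_k\ge\tau_-$ for all $k$. The last inequality in (11) follows from $\kappa\le14/D^2$. ∎

We now specify the leaves. Let $\tau_\infty=\lim_k\tau_k$ and $\eta=\sqrt{\tau_K}/4<1/8$. The two leaves of cycle node $i$ have inputs
$$E_i=\theta(m_1I+d_1S_i),\qquad B_i=\bar B+\tfrac34S_i,\qquad \bar B=\mathrm{diag}\Big(\frac1{1-\eta},\frac1{1-\eta},\frac1{1+2\eta}\Big).$$
All input eigenvalues lie in $[1/4,2]$. The matrix $\bar B$ is the average of the $B_i$. The values of $\mathrm{tr}(\bar B^{-1}\,\cdot\,)$ at $A_i$, $B_i$ and $E_i$ are $3$, $3$ and $3\theta m_1<3$. Hence $Q^*=\bar B$ by (5).

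**Lemma 3.** *For $1\le k\le K$, the greedy estimate of each cycle node is $Q_i[k]=m_kI+d_kS_i$.*

*Proof.* For pairs $X=(m,d)$ and $X'=(m',d')$, with $\sigma$ evaluated at $X$,
$$\mathrm{tr}(X^{-1}X')=\frac{m'+d'}{m+d}+\frac{m'-d'}{m-d}+\frac{m'}m=3\,\frac{m'-\sigma d'}{m-\sigma d}.$$
Thus $\mathrm{tr}(X_k^{-1}X')\le3$ if and only if $\Lambda_k(X')\le\Lambda_k(X_k)$, where
$$\Lambda_k(m,d)=\sigma_k(1/2-d)-(1-m).$$
This equals $(\sigma_k-\tau)(1/2-d)$ whenever $\tau$ is defined. In addition,
$$S_{i-1}+S_{i+1}=2\chi S_i,\qquad \mathrm{tr}(X_k^{-1}S_{i\pm1})=\chi\,\mathrm{tr}(X_k^{-1}S_i),\tag{15}$$
as one sees in an eigenbasis of $S_i$.

We argue by induction on $k$. The candidate belongs to the local convex hull. Indeed, $X_1=E_i/\theta$, and for $k\ge2$ the pair $Y_{k-1}$ is the average of the two discounted cycle neighbors. It remains to check (5).

*Own input.* We have $\Lambda_k(A)=0\le\Lambda_k(X_k)$.

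*Cycle neighbors.* For $k\ge2$, (15) shows that each discounted neighbor gives the same trace as $Y_{k-1}$. Either $X_k=Y_{k-1}$, or $\Lambda_k$ vanishes at both points. For $k=1$, an undiscounted neighbor gives the same trace as $(1,\chi/2)$, and
$$\Lambda_1(1,\chi/2)\le\sigma_1/4\le3\sigma_1/8-1/100\le\Lambda_1(X_1).$$

*Earlier candidates.* Let $1\le t\le k$. If $k\ge k_0$, then $\tau_t\ge\sigma_k$, so $\Lambda_k(X_t)\le0=\Lambda_k(X_k)$. If $k<k_0$, then $d_t\ge d_k$, and
$$\Lambda_k(X_t)\le(\sigma_k-\tau_k)(1/2-d_t)\le\Lambda_k(X_k).$$

*The input $B_i$.* With $r=r_k$, direct computation gives
$$m_k(1-r^2)\,\mathrm{tr}\big(X_k^{-1}(B_i-A_i)\big)=\frac{6\eta^2}{(1-\eta)(1+2\eta)}+\frac{2\eta r^2}{1+2\eta}-\frac r2.$$
Since $k\le K$, we have $r\ge\tau_k\ge16\eta^2$. The right side is therefore at most $3r/8+r/32-r/2<0$. Hence $\mathrm{tr}(X_k^{-1}B_i)\le3$.

Finally, by Lemma 1 and the induction hypothesis, the discounted previous estimates of node $i$ and of its leaves are convex combinations of $0$, $A_i$, $B_i$, $E_i/\theta=X_1$, and the $X_t$ with $t<k$. They all satisfy (5) by the cases above. ∎

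We can now conclude. The average of the cycle inputs is $I$, so $f^*\le0$. For $k\le K$,
$$g[k]\ge-3\log m_k-\log(1-r_k^2)\ge3(1-m_k)\ge\tau_k.$$
The unit-norm matrix $H=\mathrm{diag}(1,1,-2)/\sqrt6$ is orthogonal to every $X_k$. Therefore
$$e[k]\ge\mathrm{tr}(H\bar B)=\frac{\sqrt6\,\eta}{(1-\eta)(1+2\eta)}\ge2\eta=\frac{\sqrt{\tau_K}}2.$$
With (11), this proves item 2 of Theorem 1. ∎

## VI. Other Fusion Weights

This section proves Theorem 3.

### A. Lower bounds

Both instances below have $n=2$ and $Q^*=I$. Suppose $\bar g$ is finite, fix $\gamma>\bar g$, and put $\delta=\sqrt{8\gamma}$. By (4) and (6), for all $i$ and all large $k$,
$$\|Q_i[k]-I\|\le\delta,\qquad 1-\gamma/2\le\tfrac12\mathrm{tr}\,Q_i[k]\le1.\tag{16}$$
If $\delta>1/10$, then $\gamma>1/800$, which is of the required size. Assume that $\delta\le1/10$.

**Arbitrary weights.** Take a path of length $D$. Its endpoints have inputs $\mathrm{diag}(3/2,1/2)$ and $\mathrm{diag}(1/2,3/2)$, and all other nodes have input $I/2$. Then $Q^*=I$ by (5).

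Let $T=\lceil D/2\rceil$. Unrolling (1) for $T$ steps introduces inputs from distance at most $T-1$, hence from at most one endpoint. Both endpoint inputs dominate $I/2$. Thus
$$Q_i[k]\preceq pA+(1-p)\theta^{-T}Y,\tag{17}$$
where $p\in[0,1]$, $A$ is one endpoint input, and $Y\in\mathrm{co}\{Q_j[k-T]\}_j$. Consider the diagonal entry where $A$ equals $1/2$. For large $k$, it gives $1-\delta\le p/2+(1-p)(1+\delta)$, so $p\le4\delta$.

Let $z_k=1-\frac12\max_i\mathrm{tr}\,Q_i[k]$ and $\zeta=1-\theta^{-T}$. Taking traces in (17),
$$z_k\ge(1-4\delta)\big(z_{k-T}+\zeta(1-z_{k-T})\big).$$
For $z=\liminf z_k\le\gamma/2$, it follows that $4\delta z\ge(1-4\delta)(1-z)\zeta\ge\zeta/2$. Since $\zeta\ge T\varepsilon/(1+T\varepsilon)$,
$$\gamma\delta\ge\zeta/4\ge\min\{1,D\varepsilon\}/16.\tag{18}$$

**Symmetric weights.** Take the ring instance and use (9). The functional $L_i(Q)=\frac12\mathrm{tr}((I-2\gamma S_i)Q)$ is monotone in the semidefinite order. Put $\ell_k=L_i(Q_i[k])=m_k-2\gamma d_k$. For large $k$, (16) gives
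$$\ell_k\ge1-\gamma/2-2\gamma\delta>1-\gamma=L_i(A_i),\qquad L_i(Q_{i\pm1}[k])\le\ell_k+2\gamma\kappa\delta.$$
By (1), $\ell_k$ is at most the largest value of $L_i$ among the generators of $\mathcal C_i[k]$. That generator cannot be $A_i$, so $\theta\ell_k\le\ell_{k-1}+2\gamma\kappa\delta$. Taking upper limits and using $\ell_k\ge1/2$,
$$\gamma\delta\ge\varepsilon/(4\kappa)\ge D^2\varepsilon/20.\tag{19}$$

Substituting $\delta=\sqrt{8\gamma}$ in (18) and (19), and letting $\gamma\downarrow\bar g$, proves both lower bounds. ∎

### B. Matching trajectories

For item 1, let $\Pi$ be the trivial group. For item 2, let $\Pi$ be the group of node permutations that occur in symmetries of the instance. Fix an orbit $\mathcal O$ of $\Pi$, and let $\mu$ be the uniform distribution on it.

Given matrices $Z_i$ and a distribution $\nu$ on the nodes, call $\bar Z=\sum_i\nu_iZ_i$ their *$\nu$-mean* and $(\sum_i\nu_i\|Z_i-\bar Z\|^2)^{1/2}$ their *$\nu$-deviation*. An *averaging round* replaces each $Z_i$ by a convex combination of $\{Z_j:j\in\mathcal N_i\}$, with $\Pi$-invariant weights.

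**Lemma 4.** *Averaging rounds can perform the following operations.*

1. *(Broadcast) In $D$ rounds, make every value a convex combination of the values on $\mathcal O$, leaving those unchanged.*
2. *(Transfer) For a $\Pi$-invariant $\nu$, produce in $D$ rounds values whose $\mu$-mean is the old $\nu$-mean and whose $\mu$-deviation is at most the old $\nu$-deviation. The same holds with $\mu$ and $\nu$ interchanged.*
3. *(Mixing) In $16D^2+2D$ rounds, preserve the $\mu$-mean and reduce the $\mu$-deviation by at least half.*

*Proof.* Let $M$ be the Markov kernel that stays put on $\mathcal O$ and otherwise moves to a uniformly chosen neighbor closer to $\mathcal O$. Applying $Z\leftarrow MZ$ for $D$ rounds proves item 1.

For item 2, run this chain from $\xi_0\sim\nu$. The law of $\xi_D$ is invariant and supported on $\mathcal O$, so it is $\mu$. In round $t$, set
$$Z_i\leftarrow\mathbb E[Z_{\xi_{t-1}}\mid\xi_t=i],$$
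leaving nodes of probability zero unchanged. Conditional expectation preserves the mean and does not increase the deviation. The reversed chain gives the opposite transfer.

For item 3, choose two independent points with law $\mu$ and a uniformly random shortest path between them. Pad it with pauses to obtain $\xi_0,\dots,\xi_D$. Let $w$ be the law of $(\xi_{t-1},\xi_t)$, with $t$ uniform in $\{1,\dots,D\}$ and the two entries in random order. Let $\nu$ be its marginal. On the support of $\nu$, the kernel
$$W_{ij}=\tfrac12\mathbf 1_{i=j}+\frac{w_{ij}}{2\nu_i}$$
is $\Pi$-invariant, reversible and lazy.

For a real function $y$ on the nodes, put $J=\sum_{i,j}w_{ij}(y_i-y_j)^2$. The Dirichlet form of $W$ at $y$ is $J/4$. Cauchy–Schwarz gives $\mathbb E(y_{\xi_t}-y_{\xi_0})^2\le D^2J$ for every $t$. The case $t=D$ gives $\mathrm{Var}_\mu y\le D^2J$. Since $\nu$ is a mixture of the laws of the $\xi_t$, the triangle inequality yields $\mathrm{Var}_\nu y\le4D^2J$.

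The spectral gap of $W$ is therefore at least $1/(16D^2)$. Entrywise, $16D^2$ applications of $W$ contract the $\nu$-deviation by a factor of at most $\exp(-1)<1/2$. Transferring from $\mu$ to $\nu$ beforehand, and back afterwards, proves item 3. ∎

Divide time into phases of length $T=3D+1$ for item 1 of the theorem, and $T=16D^2+5D+1$ for item 2. Put $s=(T\varepsilon)^{1/3}$. If $s$ exceeds a small constant $s_0(n,a,b)$, the symmetric trajectory $Q_i[k]=A_i[k]$ already has gap at most $C\min\{1,s^2\}$. Assume that $s\le s_0<1$.

In a phase that starts at time $t$, work with $Z_i=\theta^{k-t}Q_i[k]$. Since $\theta^{t-k}A_i[t]\preceq A_i[k]$, it is admissible to replace $Z_i$ by any convex combination of $A_i[t]$ and the neighboring $Z_j$.

Write $Q^*=Q^*[t]=\sum_j\lambda_jA_j[t]$ for a distribution $\lambda$. By uniqueness, $Q^*$ is fixed by every symmetry, so averaging over $\Pi$ lets us take $\lambda$ invariant. By (5), $\mathrm{tr}((Q^*)^{-1}A_j[t])=n$ whenever $\lambda_j>0$. The phase consists of five steps:

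1. Broadcast from $\mathcal O$.
2. Transfer from $\mu$ to $\lambda$.
3. At each node with $\lambda_i>0$, set $Z_i\leftarrow(1-s)Z_i+sA_i[t]$.
4. Transfer from $\lambda$ to $\mu$.
5. For item 2 only, mix.

All weights are $\Pi$-invariant, so the trajectory is symmetric in item 2.

Let $X$ and $R$ be the $\mu$-mean and $\mu$-deviation at the start of the phase, and let $\Delta=f(X)-f^*[t]\ge0$. In item 1, $\mathcal O$ is a single node and $R=0$. In both cases, the next phase starts with
$$X'=\theta^{-T}\big((1-s)X+sQ^*\big),\qquad R'\le(R+Cs)/2,\qquad \Delta'\le(1-s)\Delta+2nT\varepsilon.$$
The last inequality uses convexity and Lemma 1. Since $T\varepsilon=s^3$, all sufficiently late phases have $\Delta\le Cs^2$ and $R\le Cs$.

It remains to bound every node at intermediate times. From the end of step 1 until the end of step 1 of the next phase, every estimate equals $\theta^{t-k}Z$, where
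$$Z=(1-s')\hat X+s'B,\quad s'\in[0,s],\quad \hat X\in\mathrm{co}\{Q_o[t]:o\in\mathcal O\},\quad B\in\mathrm{co}\{A_j[t]:\lambda_j>0\}.$$
By symmetry, $\|Q_o[t]-X\|$ and $\mathrm{tr}((Q^*)^{-1}Q_o[t])$ are constant on $\mathcal O$. Hence (4) and (6) give
$$n-\mathrm{tr}((Q^*)^{-1}Z)=(1-s')\big(n-\mathrm{tr}((Q^*)^{-1}X)\big)\le\Delta,$$
$$\|Z-Q^*\|\le R+\|X-Q^*\|+Cs\le Cs.$$
For $s_0$ small enough, $Z\succeq(a/2)I$. The upper estimate in item 1 of Lemma 1 then gives $f(Z)-f^*[t]\le Cs^2$. Since $k-t\le2T$,
$$g[k]\le Cs^2+4nT\varepsilon\le C(T\varepsilon)^{2/3}.$$
This completes the proof of Theorem 3. ∎

## VII. Illustrative Example

Consider the ring instance with six nodes and $\theta=1$, so that $\varphi=\pi/3$. Its greedy trajectory is
$$Q_i[k]=I+2^{-k-1}S_i.$$
Indeed, this matrix is the average of the two neighboring estimates at time $k-1$. It satisfies (5) because
$$\mathrm{tr}\big((I+dS_i)^{-1}(I+d'S_j)\big)=\frac{2\big(1-dd'\cos((i-j)\varphi)\big)}{1-d^2},$$
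and every local generator has $d'\cos((i-j)\varphi)\ge d=2^{-k-1}$.

Thus (3) holds with equality, and no node ever reaches $Q^*=I$. This contradicts the exact finite-time statement in [1, Theorem 1, item 3]. It agrees with the asymptotic convergence stated in [1, Lemma 4].

The failure does not depend on the log-determinant. For any strictly convex, decreasing and orthogonally invariant objective, the optimum of the ring is $I$ and the greedy trajectory is symmetric, so Theorem 2 applies. Examples are $\mathrm{tr}(Q^{-1})$ and $-\log\det(I+Q)$. The latter is smooth on the whole closed cone and unbounded below, as [1, Assumption 2] asks.

## VIII. Conclusions

For the log-determinant criterion with bounded dimension and input eigenvalues, we determined the worst-case error of the recursion of [1] up to constants, jointly in time, diameter and input variation. When $D^2\varepsilon\le1$, its steady-state objective gap has order $(D^2\varepsilon)^{1/2}$ and its matrix error has order $(D^2\varepsilon)^{1/4}$. Other weights in the same recursion can raise the exponent of the gap to $2/3$ and no further. Replacing $D^2$ by $D$ in that bound requires breaking symmetry.

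The trajectories that attain the exponent $2/3$ use global information. Whether a rule based only on the neighboring ellipsoids can attain it remains open.

## References

[1] E. Sebastián, R. Aldana-López, R. Aragüés, E. Montijano and C. Sagüés, "Distributed discrete-time dynamic outer approximation of the intersection of ellipsoids," *IEEE Trans. Autom. Control*, pp. 4809–4816, 2025; arXiv:2403.01478.

[2] D. Henrion, S. Tarbouriech and D. Arzelier, "LMI approximations for the radius of the intersection of ellipsoids: Survey," *J. Optim. Theory Appl.*, 2001.

[3] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," *Proc. American Control Conf.*, 1997.

[4] A. Tamjidi, S. Chakravorty and D. Shell, "Decentralized state estimation via a hybrid of consensus and covariance intersection," arXiv:1603.00955.

[5] R. Aldana-López, E. Sebastián, R. Aragüés, E. Montijano and C. Sagüés, "Distributed outer approximation of the intersection of ellipsoids," arXiv:2305.15172.

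[6] D. Deplano, M. Franceschelli and A. Giua, "Dynamic min and max consensus and size estimation of anonymous multiagent networks," *IEEE Trans. Autom. Control*, 2023.

[7] G. Notarstefano and F. Bullo, "Distributed abstract optimization via constraints consensus: Theory and applications," *IEEE Trans. Autom. Control*, 2011.

[8] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, 1956.

[9] E. G. Gilbert, "An iterative procedure for computing the minimum of a quadratic form on a convex set," *SIAM J. Control*, 1966.

[10] M. D. Canon and C. D. Cullum, "A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm," *SIAM J. Control*, 1968.

[11] M. Kearns, A. Roth and E. Ryu, "Networked information aggregation via machine learning," arXiv preprint, 2025.

[12] A. Pal, "Optimal lower bounds for networked information aggregation," arXiv:2608.15472.

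[13] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz and S. Taherijam, "Optimal rates for agentic networked information aggregation," arXiv:2609.05318.

[14] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[15] G. Shi and K. H. Johansson, "Finite-time and asymptotic convergence of distributed averaging and maximizing algorithms," arXiv:1205.1733.

[16] D. Angluin, "Local and global properties in networks of processors," *Proc. ACM STOC*, 1980.

[17] J. M. Hendrickx, R. M. Jungers, A. Olshevsky and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," arXiv:1211.6324.

[18] P. Diaconis and D. Stroock, "Geometric bounds for eigenvalues of Markov chains," *Ann. Appl. Probab.*, 1991.

[19] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," *Proc. ITCS*, 2022.
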